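# ON THE UNIFORM CONVERGENCE OF THE METHOD OF LEAST SQUARES FOR NONLINEAR ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization of the $L_2$ residual over real finite-dimensional trial spaces. The equation is smooth, strongly monotone and quasilinear, has order $2m$ in $d$ variables, and satisfies a condition of genuine nonlinearity. If $d<2m$ and $d\not\equiv1\pmod 4$, the worst error over a ball of $L_2$ centered at zero is bounded below by a positive constant that does not depend on the trial space. If $d<2m$ and $d\equiv1\pmod4$, we construct trial spaces on the torus for which convergence is uniform on small balls. For second-order equations in the plane, the worst error is at least a multiple of $1/\ln n$ on $n$-dimensional spaces obeying a polynomial inverse inequality, whereas the Galerkin method attains $n^{-1/2}$. The obstruction is an integer index for even $d$ and an index modulo 2 for $d\equiv3\pmod4$.

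**1.** Let $\Omega$ be the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ or a bounded domain in $\mathbb R^d$ with smooth boundary. We consider the real scalar equation

$$Pu\equiv(-1)^m\operatorname{div}^m a(\nabla^m u)+a_0u=f, \tag{1.1}$$

with zero Dirichlet data if there is a boundary. The constant $a_0$ is nonnegative, and positive on the torus. The smooth map $a$ acts in the space of symmetric $m$-tensors and satisfies

$$|a'(p)|\le\mu_1,\qquad a'(p)q\cdot q\ge\mu|q|^2,\qquad \mu>0. \tag{M}$$

Throughout, we assume (M) and one of two cases:

$$\text{(I)}\quad d<2m;\qquad\qquad\text{(II)}\quad d=2,\ m=1.$$

Put $H=L_2(\Omega)$, with norm $\|\cdot\|$. Let $H_1=\mathring W_2^m(\Omega)$ (on the torus, $W_2^m$), $X=W_2^{2m}\cap H_1$ and $R_P=P(X)$. For $u,v,g\in H_1$, with $P$ understood in the weak sense, (M) gives

$$(Pu-Pv,u-v)\ge\gamma^2\|u-v\|_{H_1}^2,\qquad |(Pu-Pv,g)|\le\Gamma\|u-v\|_{H_1}\|g\|_{H_1}. \tag{1.2}$$

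Thus every $f\in H$ has a unique generalized solution $u_f\in H_1$, which depends continuously on $f$.

A *least-squares approximation* in a finite-dimensional space $V\subset X$ is an element $v\in V$ that minimizes $\|Pv-f\|$. Langenbach ⁽¹⁾ proved that such elements exist and that

$$\|u_f-v\|_{H_1}\le\gamma^{-2}\|f-Pv\|. \tag{1.3}$$

Consequently the method converges for each $f\in R_P$, provided that the trial spaces approximate every element of $X$.

Estimate (1.3) makes no use of the minimality of $v$. For linear equations, minimality improves it by a small factor; see Bramble and Schatz ⁽²⁾. For instance, if $P=(-\Delta)^m+1$ and $V$ is spanned by the first $n$ eigenfunctions, then $\gamma^{-2}$ can be replaced by $Cn^{-m/d}$. Since $\|f-Pv\|\le\|f\|$, convergence is then uniform on balls of $H$. We ask whether some choice of trial spaces gives a similar improvement for a nonlinear equation.

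Write $\sigma(p,\xi)=a'(p)\xi^{\otimes m}\cdot\xi^{\otimes m}$. For $d\ge2$ we express nonlinearity by the following condition.

(N) *For unit vectors $\xi\ne\pm\eta$, neither $\sigma(\cdot,\xi)$ nor $\sigma(\cdot,\xi)/\sigma(\cdot,\eta)$ is constant on a nonempty open set.*

Let $E(V,f)$ be the smallest value of $\|u_f-v\|_{H_1}$ among the least-squares approximations $v\in V$. In case I put $\lambda(V)=1$. In case II we admit only spaces $V\subset C^{1,1}(\bar\Omega)$ and put $\lambda(V)=\ln(3+N(V))$, where $N(V)$ is the best constant in the inverse inequality

$$\|v\|_{C^{1,1}}\le N(V)\|v\|_X,\qquad v\in V.$$

We shall prove that if (N) holds and $d\not\equiv1\pmod4$, then for every $R>0$ there is $\varkappa>0$ such that

$$\sup_{\|f\|<R}E(V,f)\ge\frac{\varkappa}{\lambda(V)}\qquad\text{for all }V \tag{1.4}$$

(Theorem 3). Hence no trial space reduces the constant in (1.3) below $\varkappa/(R\lambda(V))$. The restriction on the dimension is exact. On the torus, in case I and under (N), trial spaces giving uniform convergence near $f=0$ exist if and only if $d\equiv1\pmod4$ (Theorems 3 and 5). We do not know whether the logarithm in case II is needed.

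Recent positive results for nonlinear least squares include the finite element framework of ⁽³⁾ and a duality estimate for a minimum residual discretization of semilinear equations ⁽⁴⁾. Known failures of strong residual minimization involve discontinuous coefficients ⁽⁵⁾, or spurious critical points, shocks and the selection of a wrong solution ⁽⁶⁾. In (1.4) the equation is smooth and uniquely solvable, the minimization is global, and the trial space is ours to choose. The bound concerns data in $L_2$ and does not exclude fast convergence for smooth data.

The tools come from operator theory. That a nonzero index obstructs almost invariant subspaces goes back to Halmos and to Douglas and Pearcy ⁽⁷⁾. Both indices used below are those of Atiyah and Singer ⁽⁸⁾, and for even $d$ Theorem 1 follows readily from these works. The role of the parity of $d$ for even symbols is familiar from Gilkey and from Savin and Sternin ⁽⁹⁾. The proof of Theorem 2 uses Witten's deformation ⁽¹⁰⁾ and the absorption argument of Brown, Douglas and Fillmore ⁽¹¹⁾. We know of no earlier connection between these invariants and nonlinear least squares.

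**2. Linearization.** We first record how closely $P$ is approximated by its differential

$$P'(u)h=(-1)^m\operatorname{div}^m\big(a'(\nabla^mu)\nabla^mh\big)+a_0h.$$

**Lemma 1.** *In case I, $P$ is a $C^1$ diffeomorphism of $X$ onto the open set $R_P\subset H$. If $u_n\rightharpoonup u$ weakly in $X$, then*

$$\|Pu_n-Pu-P'(u)(u_n-u)\|\to0. \tag{2.1}$$

**Proof.** The space $W_2^m$ is a Banach algebra, compactly embedded in $C(\bar\Omega)$, and composition with $a$ is a $C^1$ map in it. Hence $P:X\to H$ is of class $C^1$.

Let $L_u$ be the part of $P'(u)$ containing the derivatives of order $2m$, and put $w=\nabla^mu$. Then $Pu-L_uu-a_0u$ is a sum of terms

$$a^{(j)}(w)\nabla^{k_1}w\cdots\nabla^{k_j}w,\qquad 0<k_i<m,\quad \textstyle\sum k_i=m.$$

By the Gagliardo–Nirenberg inequality

$$\|\nabla^kw\|_{L_{2m/k}}\le C\|w\|_{L_\infty}^{1-k/m}\|w\|_{W_2^m}^{k/m},$$

the map $w\mapsto\nabla^kw$ is compact from $W_2^m$ to $L_{2m/k}$ for $0\le k<m$. Hölder's inequality now shows that $P'(u)-L_u$ is compact, and that the terms above converge in $H$ when $u_n\rightharpoonup u$. Since also $\|L_{u_n}-L_u\|_{X\to H}\to0$, we obtain (2.1).

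The operator $L_u$ is strongly elliptic with continuous coefficients, so $\|h\|_X\le C(\|L_uh\|+\|h\|)$ by ⁽¹²⁾. Therefore the operators $P'(tu)$, $0\le t\le1$, form a continuous semi-Fredholm family. They are injective by (M), and $P'(0)$ is invertible, so $P'(u)$ is invertible. As $P$ is injective, the inverse function theorem completes the proof. ∎

In case II, $Pu=-a'(\nabla u):\nabla^2u+a_0u$ is continuous from $X$ to $H$. The operator $P'(u):X\to H$ is invertible for smooth $u$, and $R_P=H$ by the classical $W_2^2$ regularity theorem ⁽¹³⁾. Here and below, smooth means smooth up to the boundary.

**Lemma 2.** *In either case, let $u\in X$ be smooth, let $v_n\in V_n$, and let $\rho_n>0$ satisfy $\lambda(V_n)\rho_n^2\to0$. If one of the quantities $\|v_n-u\|_X$, $\|Pv_n-Pu\|$ is $O(\rho_n)$, then so is the other, and*

$$\|Pv_n-Pu-P'(u)(v_n-u)\|=o(\rho_n). \tag{2.2}$$

**Proof.** Case I follows from Lemma 1. In case II put $w=v_n-u$. Then

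$$Pv_n-Pu=-a'(\nabla v_n):\nabla^2w-\big(a'(\nabla v_n)-a'(\nabla u)\big):\nabla^2u+a_0w.$$

Since $\nabla u$ is bounded and $a'$ is smooth and bounded, $|a'(\nabla v_n)-a'(\nabla u)|\le C|\nabla w|$. This gives $\|Pv_n-Pu\|\le C\|w\|_X$.

The reverse inequality follows from (1.2) and Bernstein's estimate ⁽¹³⁾

$$\|w\|_X\le C\big(\|A:\nabla^2w\|+\|w\|_{H_1}\big).$$

In two dimensions this estimate holds for every bounded measurable uniformly elliptic matrix $A$, with $C$ depending only on $\Omega$ and the ellipticity bounds.

By Taylor's formula, the left side of (2.2) is at most $C\|\nabla w\|_{L_\infty}\|w\|_X$. We use the logarithmic inequality ⁽¹⁴⁾

$$\|\nabla w\|_{L_\infty}\le C\big(\sqrt{\ln(1/t)}\,\|w\|_X+t\|w\|_{C^{1,1}}\big),\qquad 0<t<1/2,$$

which results from comparing $\nabla w$ with its means over discs of radius $t$. Here $\|w\|_{C^{1,1}}\le C(3+N(V_n))$. For $t=\rho_n/(3+N(V_n))$ the right side is at most $C\rho_n\sqrt{\lambda(V_n)+\ln(1/\rho_n)}$, which tends to zero. ∎

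**3. Almost invariant subspaces.** In this section we work on the torus; its period is immaterial. Let $\Psi$ be the norm closure of the classical pseudodifferential operators of order zero in complex $L_2(\mathbb T^d)$, and let $Z=\mathbb T^d\times S^{d-1}$. The principal symbol identifies $\Psi$ modulo the compact operators isometrically with $C(Z)$ ⁽¹⁵⁾. A symbol is *even* if $s(x,-\xi)=s(x,\xi)$.

A sequence of finite-dimensional subspaces $W_n$ of *real* $L_2$ is called *complete* if the orthogonal projections $Q_n$ onto them tend strongly to $I$. We extend $Q_n$ to complex and vector-valued functions and put

$$\mathcal T=\{T\text{ bounded}:\ \|(I-Q_n)TQ_n\|\to0\}.$$

For a complete sequence, $\mathcal T$ is a norm-closed complex algebra containing $I$ and all compact operators.

**Theorem 1.** *Let $d\not\equiv1\pmod4$, and let $G\subset\mathbb T^d$ be an open ball. For no complete sequence does $\mathcal T$ contain all operators of $\Psi$ whose symbols are even and vanish for $x\notin G$.*

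**Proof.** Suppose that it does. Let $T$ be a Fredholm square matrix of operators of $\Psi$, of even order, whose symbol is even and is constant for $x\notin G$. The entries of $T$ and $T^*$ lie in $\mathcal T$, so $\|[T,Q_n]\|\to0$. We claim that

$$\operatorname{ind}T=0,\qquad\text{and}\qquad \dim\ker T\text{ is even if }T^t=-T. \tag{3.1}$$

The transpose is taken with respect to the bilinear form $\int u\cdot v\,dx$.

Choose $\tau>0$ so that the nonzero spectrum of $T^*T$ lies above $2\tau$. The operators $\tilde T_n=Q_nTQ_n+(I-Q_n)T(I-Q_n)$ tend to $T$ in norm. Hence the spectral projection $\Pi_n$ of $\tilde T_n^*\tilde T_n$ for $[0,\tau]$ tends in norm to the projection onto $\ker T$. It commutes with $Q_n$. Thus $(I-Q_n)\Pi_n$ is a projection whose norm tends to zero, and it vanishes for large $n$.

Let $T_n$ be the compression of $T$ to the range of $Q_n$. We have shown that, for large $n$, exactly $\dim\ker T$ singular values of $T_n$ lie in $[0,\sqrt\tau]$. The same argument applies to $T^*$. Since $T_n$ and $T_n^*$ have the same singular values, $\operatorname{ind}T=0$. If $T^t=-T$, then in a real orthonormal basis $T_n$ is a complex skew-symmetric matrix of even order. The nonzero singular values of such a matrix have even multiplicity ⁽¹⁶⁾. This proves (3.1).

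We now construct an operator violating (3.1). On the exterior algebra of $\mathbb C^d$ put $c(z)=z\wedge{}+(z\wedge{})^*$. Let $\beta(z)$ be the matrix of $c(z):\Lambda^{\rm even}\to\Lambda^{\rm odd}$ in orthonormal bases. For $|z|=1$ it is unitary of order $2^{d-1}$, and it represents a generator of $K^1(S^{2d-1})$ ⁽¹⁷⁾. The Todd class of the torus is trivial. By the index theorem ⁽⁸⁾, for any continuous $\zeta:Z\to S^{2d-1}$, an operator with symbol $\beta\circ\zeta$ therefore has index $\pm\deg\zeta$.

Take $\zeta$ of degree one and equal to a constant $z_0$ outside a compact subset of $G\times\{\xi_d>0\}$. Put $\beta_0=\beta(z_0)$ and

$$s(x,\xi)=\beta(\zeta(x,\xi))+\beta(\zeta(x,-\xi))-\beta_0.$$

This symbol is even, and it has the form $\beta\circ\zeta'$ with $\deg\zeta'=1+(-1)^d$. For even $d$ it gives an operator of index $\pm2$, contradicting (3.1).

Let $d\equiv3\pmod4$. Denote by $\langle p,q\rangle$ the top coefficient of $\tilde p\wedge q$, where the tilde reverses the order of the factors in each monomial. Then

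$$\langle c(z)p,q\rangle=\langle p,c(z)q\rangle,\qquad \langle p,q\rangle=(-1)^{d(d-1)/2}\langle q,p\rangle=-\langle q,p\rangle.$$

The first identity is immediate for exterior multiplication and follows from the Leibniz rule for contraction. Choose the monomial basis $p_i$ of $\Lambda^{\rm even}$ and the dual basis of $\Lambda^{\rm odd}$, which consists of monomials with signs. Then $\beta_{ij}(z)=\langle p_i,c(z)p_j\rangle$, so $\beta^t=-\beta$.

Let $\Pi_\pm$ be the projections onto the frequencies $k\in\mathbb Z^d$ with $\pm k_d>0$. Take an operator $S$ with symbol $\beta\circ\zeta-\beta_0$. After multiplying it on both sides by a smooth conical frequency cutoff, we may assume that $S=\Pi_+S\Pi_+$. Then $S^t=\Pi_-S^t\Pi_-$. Transposing an operator transposes its symbol and replaces $\xi$ by $-\xi$. Consequently

$$T=\beta_0+S-S^t$$

has symbol $s$ and satisfies $T^t=-T$. It acts as $\beta_0+S$ on the frequencies $k_d>0$, as $-(\beta_0+S)^t$ on $k_d<0$, and as $\beta_0$ on $k_d=0$. Therefore

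$$\dim\ker T=\dim\ker(\beta_0+S)+\dim\ker(\beta_0+S)^t\equiv\operatorname{ind}(\beta_0+S)\equiv1\pmod2.$$

This again contradicts (3.1). ∎

**Theorem 2.** *Let $d\equiv1\pmod4$. There is an increasing complete sequence for which $\mathcal T$ contains every operator of $\Psi$ with even symbol.*

**Proof.** We first construct real Hilbert spaces $\mathcal H^0,\mathcal H^1$, on which bounded real even Borel functions $s$ on $Z$ act by multiplication operators $M_s$. We also construct a real unitary map $U:L_2(\mathbb T^d)\oplus\mathcal H^1\to\mathcal H^0$ such that, after complexification,

$$U(T\oplus M_s)-M_sU\quad\text{is compact} \tag{3.2}$$

whenever $T\in\Psi$ has even symbol $s$. For $d=1$ an even symbol depends only on $x$, and we take $\mathcal H^1=0$, $U=I$.

Let $d\ge5$. On complex square-integrable differential forms on $S^{d-1}$ consider the self-adjoint operators

$$D_k=\mathrm d+\mathrm d^*+c(\mathrm dh_k),\qquad h_k(y)=k\cdot y,\quad k\in\mathbb Z^d,$$

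where again $c(v)=v\wedge{}+(v\wedge{})^*$. By Hodge theory the kernel of $D_k$ is spanned by $e^{-h_k}$ and $e^{h_k}\mathrm{vol}$. Witten's theorem ⁽¹⁰⁾ states that, for a Morse function $h$ on a closed manifold and any $A>0$, the number of eigenvalues of $(\mathrm d+\mathrm d^*+t\,c(\mathrm dh))^2$ in $[0,A]$ equals the number of critical points of $h$ when $t$ is large. A height function has two critical points. By rotational symmetry,

$$\min\{|\nu|:\ \nu\in\operatorname{spec}D_k,\ \nu\ne0\}\to\infty\qquad(|k|\to\infty). \tag{3.3}$$

Put $\omega=c(e_1)\cdots c(e_{d-1})$, where $e_j$ is an oriented orthonormal coframe. Since $4$ divides $d-1$, $\omega$ is a self-adjoint involution preserving the parity of forms. It commutes with $\mathrm d+\mathrm d^*$ and anticommutes with each $c(v)$. Let $\alpha$ be the pullback by the antipodal map, which reverses orientation. Then

$$\omega D_k=D_{-k}\omega,\qquad\alpha D_k=D_{-k}\alpha,\qquad\alpha\omega=-\omega\alpha.$$

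Thus $\Theta=i\alpha\omega$ is a self-adjoint involution commuting with $D_k$ and with multiplication by even functions. The conjugation $\mathcal C\eta=\alpha\bar\eta$ commutes with $\Theta$ and satisfies $\mathcal CD_k=D_{-k}\mathcal C$.

Let $\mathcal F^0$ and $\mathcal F^1$ be the forms of even and odd degree fixed by $\Theta$. The kernel of $D_k$ in $\mathcal F^0\oplus\mathcal F^1$ is spanned by

$$\psi_k=\frac{e^{-h_k}-ie^{h_k}\mathrm{vol}}{\sqrt2\,\|e^{h_k}\|_{L_2}}\in\mathcal F^0,\qquad\mathcal C\psi_k=\psi_{-k}.$$

Hence $U_k(z,\eta)=z\psi_k+(\operatorname{sgn}D_k)\eta$ is a unitary map of $\mathbb C\oplus\mathcal F^1$ onto $\mathcal F^0$, and $\mathcal CU_k(z,\eta)=U_{-k}(\bar z,\mathcal C\eta)$.

Let $\mathcal H^j$ be the part of $L_2(\mathbb T^d;\mathcal F^j)$ fixed by $\mathcal C$. Let $M_s$ be multiplication by $s(x,y)$, and let $U$ act as $U_k$ on the $k$-th Fourier coefficient. The last identity says that $U$ is real.

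By density, it suffices to check (3.2) for $s=e^{il\cdot x}\varphi(\xi)$ with $\varphi$ smooth and even. Up to a frequency shift and a compact operator, the difference in (3.2) is the direct sum over $k\ne0$ of the maps

$$(z,\eta)\mapsto z\big[\varphi(k/|k|)\psi_{k+l}-\varphi\psi_k\big]+\big[(\operatorname{sgn}D_{k+l})\varphi-\varphi\operatorname{sgn}D_k\big]\eta.$$

As $|k|\to\infty$, the two components of $\psi_k$ concentrate at $\mp k/|k|$. The functions $e^{\pm h_l}$ are continuous and positive, so $\|\psi_{k+l}-\psi_k\|\to0$. Since $\varphi$ is even, the first bracket tends to zero.

For the second bracket, choose a smooth odd function $\chi$ equal to $1$ on $[1,\infty)$. The operators $D_{k+l}\varphi-\varphi D_k$ are bounded uniformly in $k$. By Duhamel's formula,

$$\|e^{i\tau D_{k+l}}\varphi-\varphi e^{i\tau D_k}\|\le C|\tau|.$$

The Fourier transform of $\chi'$ is integrable, and hence

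$$\|\chi(D_{k+l}/t)\varphi-\varphi\chi(D_k/t)\|\le C/t.$$

For fixed $t$, the operator $\operatorname{sgn}D_k-\chi(D_k/t)$ has finite rank, and by (3.3) it vanishes for all but finitely many $k$. So the direct sum of the second brackets lies within $C/t$ of an operator of finite rank, for every $t$. This proves (3.2).

It remains to remove the auxiliary spaces. From now on all spaces are real. Fix $\varepsilon>0$, a finite-dimensional space $F\subset L_2$, and real operators $T_1,\dots,T_r\in\Psi$ with real even symbols $s_j$. Partition $Z$ into finitely many Borel sets, each invariant under $\xi\mapsto-\xi$, on which every $s_j$ oscillates by at most $\varepsilon$. Choose a point in each set, and let $s_j'$ be the step function taking the values of $s_j$ at these points. Every finite-dimensional subspace of $\mathcal H^0$ or $\mathcal H^1$ lies in a finite-dimensional subspace invariant under the indicators of the sets.

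Choose a finite-dimensional $Y\subset L_2\oplus\mathcal H^1$ with the following properties: it contains $F$; it approximates within $\varepsilon$ the image of the unit ball under each compact operator $(T_j\oplus M_{s_j})-U^*M_{s_j}U$; and $UY$ is invariant under the indicators. Then

$$\operatorname{dist}\big((T_j\oplus M_{s_j'})y,\,Y\big)\le3\varepsilon\|y\|,\qquad y\in Y.$$

Enclose $Y$ in a finite-dimensional space $Y_0\oplus Y_1$, with $Y_1$ invariant under the indicators. The space $Y_1$ has an orthonormal basis $\eta_1,\dots,\eta_q$ such that $M_{s_j'}\eta_i=s_j(z_i)\eta_i$ for certain points $z_i\in Z$.

For every $z=(x_0,\xi_0)$ there is a weakly null sequence of real unit vectors on which all the operators $T_j-s_j(z)$ tend to zero. Indeed, since the symbols are even, one can normalize the functions $\varphi_\nu(x)\cos(k_\nu\cdot x)$, where the supports of $\varphi_\nu$ shrink to $x_0$, $k_\nu/|k_\nu|\to\xi_0$, and $|k_\nu|$ grows sufficiently fast. We can therefore choose orthonormal $b_1,\dots,b_q\perp Y_0$ in $L_2$ with

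$$\|T_jb_i-s_j(z_i)b_i\|\le\varepsilon/\sqrt q.$$

Define $J:L_2\oplus Y_1\to L_2$ as the identity on $L_2$, with $J\eta_i=b_i$. Then $\|J\|\le2$, $J$ is isometric on $Y$, and $\|T_jJ-J(T_j\oplus M_{s_j'})\|\le\varepsilon$. The space $W=JY$ contains $F$ and satisfies

$$\operatorname{dist}(T_jw,W)\le7\varepsilon\|w\|,\qquad w\in W,\quad j\le r.$$

Finally, take a dense sequence of real even symbols, with real representatives $T_j$, and an orthonormal basis of $L_2$. Apply the construction with $r=n$, $\varepsilon=1/n$, and $F$ spanned by $W_{n-1}$ and the $n$-th basis vector. The resulting spaces $W_n$ have the required properties. ∎

**4. Convergence of the method.** We return to equation (1.1).

**Theorem 3.** *Let (M) and (N) hold, in case I or II, and let $d\not\equiv1\pmod4$. Let $u_0\in X$ be smooth, and let $B\subset H$ be an open ball containing $Pu_0$. Then there is $\varkappa>0$ such that, for every finite-dimensional $V\subset X$ (contained in $C^{1,1}$ in case II),*

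$$\sup_{f\in B}E(V,f)+\operatorname{dist}_X(u_0,V)^2\ge\frac{\varkappa}{\lambda(V)}. \tag{4.1}$$

*For $u_0=0$ this is (1.4).*

**Proof.** Suppose not. Then there are spaces $V_n$, elements $u_{0n}\in V_n$ and numbers $\rho_n>0$ with

$$\lambda(V_n)\rho_n^2\to0,\qquad E_n:=\sup_{f\in B}E(V_n,f)=o(\rho_n^2),\qquad\|u_{0n}-u_0\|_X=o(\rho_n).$$

We first show that $P(V_n)$ is almost invariant under translation by elements of $H_1$. Put $\delta_n(f)=\min_{v\in V_n}\|Pv-f\|^2$. For $f\in B$ there is a minimizer $v$ with $\|u_f-v\|_{H_1}\le E_n$. By (1.2), $|(f-Pv,g)|\le\Gamma E_n\|g\|_{H_1}$ for $g\in H_1$. Using the same $v$ as a competitor for $f+tg$, $t>0$, we obtain

$$\delta_n(f+tg)\le\delta_n(f)+2t\Gamma E_n\|g\|_{H_1}+t^2\|g\|^2.$$

Sum these inequalities along the segment from $f$ to $f+g$, and let the step tend to zero. This gives

$$\delta_n(f+g)\le\delta_n(f)+2\Gamma E_n\|g\|_{H_1}\qquad(f,\ f+g\in B). \tag{4.2}$$

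Put $W_n=P'(u_0)V_n$. For $g\in C_0^\infty(\Omega)$, apply (4.2) at the point $Pu_{0n}$, where $\delta_n=0$, with the increment $\rho_ng$. We obtain $v_n\in V_n$ with $Pv_n=Pu_0+\rho_ng+o(\rho_n)$. By Lemma 2, $\rho_n^{-1}P'(u_0)(v_n-u_{0n})\to g$. Thus the sequence $W_n$ is complete in $H$.

Now let $u\in u_0+C_0^\infty(\Omega)$ with $Pu\in B$, and let $z_n\in V_n$ be bounded in $X$. By Lemma 2,

$$P(u_{0n}+\rho_nz_n)=Pu_0+\rho_nP'(u_0)z_n+o(\rho_n).$$

Apply (4.2) at this point with the increment $Pu-Pu_0\in C_0^\infty(\Omega)$. We obtain $v_n\in V_n$ with $Pv_n=Pu+\rho_nP'(u_0)z_n+o(\rho_n)$. Lemma 2, applied at $u$, yields

$$v_n=u+\rho_nP'(u)^{-1}P'(u_0)z_n+o(\rho_n)\quad\text{in }X.$$

Subtract the same relation for $z_n=0$ and divide by $\rho_n$. Since $V_n$ is linear,

$$\operatorname{dist}_X\big(P'(u)^{-1}P'(u_0)z_n,\,V_n\big)\to0.$$

The bounded sequence $z_n$ was arbitrary. Hence the algebra $\mathcal T$ of the sequence $W_n$ contains

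$$T_u=P'(u_0)P'(u)^{-1}-I=\big(P'(u_0)-P'(u)\big)P'(u)^{-1}.$$

If $\Omega$ is a domain, place it in a large torus, extend $T_u$ by zero, and add to $W_n$ any complete sequence in the space $L_2$ of the complement. Fix a ball $G\Subset\Omega$ and take $u-u_0\in C_0^\infty(G)$. The coefficients of $P'(u_0)-P'(u)$ are smooth and supported in $G$. Replacing $P'(u)^{-1}$ by a properly supported interior parametrix therefore changes $T_u$ by a compact operator. So $T_u\in\Psi$, with the real even symbol

$$s_u(x,\xi)=\frac{\sigma(\nabla^mu_0(x),\xi)}{\sigma(\nabla^mu(x),\xi)}-1.$$

For $x\in G$, the values $\nabla^mu(x)$ of the functions $u$ under consideration fill a neighborhood of $\nabla^mu_0(x)$. This remains true if $u-u_0$ is required to vanish outside a given neighborhood of $x$. By (N), the functions $s_u$ separate the points of $G\times\mathbb{RP}^{d-1}$ and have no common zero there. By the Stone–Weierstrass theorem they generate $C_0(G\times\mathbb{RP}^{d-1})$.

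The algebra $\mathcal T$ is closed and contains the compact operators. It thus contains every operator of $\Psi$ with an even symbol vanishing outside $G$, contrary to Theorem 1. ∎

Passing to the weaker norm of $H$ does not restore uniform convergence in case I. Indeed, for $\|f\|<R$ a least-squares approximation satisfies $\|f-Pv\|<R$, and (1.2) gives $\gamma^2\|u_f-v\|_{H_1}^2\le R\|u_f-v\|$.

In (1.4) the right-hand side depends on the trial space. Slow convergence also occurs for a fixed right-hand side.

**Theorem 4.** *Let the equation be as in Theorem 3. Suppose that $\lambda(V_n)\operatorname{dist}_X(u,V_n)^2\to0$ for every smooth $u\in X$, and let $0<\varepsilon_n\to0$. Then, for all $f\in R_P$ outside a set of the first category,*

$$E(V_n,f)>\varepsilon_n/\lambda(V_n)\quad\text{for infinitely many }n.$$

**Proof.** If $f_j\to f$, the corresponding minimizers in a fixed space $V$ are bounded by (1.2), and their limit points are minimizers for $f$. Thus $E(V,\cdot)$ is lower semicontinuous, and the sets

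$$F_k=\{f:\ E(V_n,f)\le\varepsilon_n/\lambda(V_n)\text{ for all }n\ge k\}$$

are closed. Smooth functions are dense in $X$, so every open ball $B\subset R_P$ contains $Pu_0$ for some smooth $u_0\in X$. The inclusion $B\subset F_k$ would contradict (4.1). Hence each $F_k$ is nowhere dense in the open set $R_P$. ∎

**Theorem 5.** *Let (M) hold, $\Omega=\mathbb T^d$, $d<2m$ and $d\equiv1\pmod4$. There is an increasing sequence of finite-dimensional spaces $V_n\subset X$ with the following property. Every $f_0\in R_P$ is the center of a ball on which the least-squares approximations converge to $u_f$ in $H_1$, uniformly in $f$ and in the choice of minimizer.*

**Proof.** Take $W_n$ from Theorem 2 and put $V_n=P'(0)^{-1}W_n$. By the proof of Lemma 1, $P'(v)P'(0)^{-1}$ differs from $L_vP'(0)^{-1}$ by a compact operator for each $v\in X$. It is therefore an invertible element of the $C^*$-algebra $\Psi$, with the even symbol $\sigma(\nabla^mv,\xi)/\sigma(0,\xi)$. Theorem 2 gives

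$$\operatorname{dist}_X\big(P'(w)^{-1}P'(v)z_n,\,V_n\big)\to0 \tag{4.3}$$

for all $v,w\in X$ and all sequences $z_n\in V_n$ bounded in $X$.

Choose $R$ so that the ball of radius $3R$ about $f_0$ lies in $R_P$ and has a bounded preimage in $X$. Let $\|f_n-f_0\|<R$, let $u_n\in V_n$ be any least-squares approximation for $f_n$, and put $r_n=f_n-Pu_n$. By completeness, $\|r_n\|\le R+o(1)$. Thus $\|Pu_n-f_0\|\le2R+o(1)$, and $u_n$ is bounded in $X$.

Consider any subsequence along which $u_n\rightharpoonup v$ in $X$ and $r_n\rightharpoonup r$ in $H$. Given $w\in X$, completeness and (4.3) provide $w_n\in V_n$ with

$$w_n=w+P'(w)^{-1}P'(v)(u_n-v)+o(1).$$

In particular $w_n\rightharpoonup w$. Applying (2.1) twice, we find

$$Pw_n=Pw+P'(v)(u_n-v)+o(1)=Pu_n+g+o(1),\qquad g=Pw-Pv.$$

The minimality of $u_n$ gives $\|r_n\|^2\le\|r_n-g\|^2+o(1)$, and hence $2(r,g)\le\|g\|^2$. Since $R_P$ is open, $g$ ranges over a neighborhood of zero. Therefore $r=0$.

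It follows that the whole sequence $r_n$ tends weakly to zero in $H$, and so strongly in $H_1^*$. By (1.2),

$$\|u_n-u_{f_n}\|_{H_1}\le\gamma^{-2}\|r_n\|_{H_1^*}\to0.\qquad∎$$

Let us compare these results with the Galerkin method. By (1.2), its error is at most $\Gamma\gamma^{-2}\operatorname{dist}_{H_1}(u_f,V)$. On the span of the first $n$ eigenfunctions of $(-\Delta)^m+1$, with the given boundary conditions, this is at most

$$Cn^{-m/d}\|u_f\|_X. \tag{4.4}$$

Thus the Galerkin error is $O(n^{-m/d})$ for every $f\in R_P$, and uniformly so near $f=0$, whatever the residue of $d$ modulo 4.

**5. Examples.** Let $K$ be a symmetric positive definite operator on symmetric $m$-tensors, and let

$$a(p)=g(Kp\cdot p)\,Kp. \tag{5.1}$$

Suppose that $g$ is smooth on $[0,\infty)$, and that $g(t)$ and $g(t)+2tg'(t)$ lie between positive constants. Then (M) holds.

If $g$ is analytic and nonconstant, then (N) holds as well. To see this, normalize $\xi^{\otimes m}$ and $\eta^{\otimes m}$ in the scalar product defined by $K$, and call the results $q_1,q_2$. They are linearly independent, so $\theta=(Kq_1\cdot q_2)^2<1$. Choose $t>0$ with $g'(t)\ne0$. Apart from fixed normalizing factors, the values of $\sigma(p,\xi)$ and $\sigma(p,\eta)$ at $p=\sqrt t\,q_1$ are the distinct positive numbers

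$$g(t)+2tg'(t),\qquad g(t)+2\theta tg'(t).$$

At $p=\sqrt t\,q_2$ these values are interchanged. So neither function in (N) is constant, and by analyticity neither is constant on an open set. An admissible choice is $g(t)=1+(1+t)^{-1/2}$.

If $g$ is only smooth and nonconstant, (1.4) still holds for all sufficiently large $R$ when $d\not\equiv1\pmod4$. Otherwise there would be spaces with $\lambda(V_n)\sup_{\|f\|<n}E(V_n,f)\to0$. The proof of Theorem 3 would then apply with $u_0=0$ and every $u\in C_0^\infty(G)$, and the values just computed suffice for the Stone–Weierstrass step.

For a first example take $d=m=2$ and

$$K\nabla^2u\cdot\nabla^2u=u_{xx}^2+u_{yy}^2+u_{xx}u_{yy}+u_{xy}^2.$$

Then (1.1), (5.1) describes the bending of a clamped elastic-plastic plate with hardening. This is case I. For analytic nonconstant $g$ and any $R>0$, there is $\varkappa>0$ such that every finite system of coordinate functions leaves an error of at least $\varkappa$ for some load with $\|f\|<R$. For every system complete in $X$, convergence is arbitrarily slow in the sense of Theorem 4. The same conclusions hold for the fourth-order equations (1.1), (5.1) in three dimensions, where they come from the index modulo 2.

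For a second example take the operator of elastic-plastic torsion, which belongs to the class treated in ⁽¹⁾, with a general right-hand side:

$$-\operatorname{div}\big(g(|\nabla u|^2)\nabla u\big)=f\quad\text{in }\Omega\subset\mathbb R^2,\qquad u|_{\partial\Omega}=0.$$

Let $g$ again be analytic and nonconstant. This is case II. For any spaces with $N(V_n)\le n^C$, the worst error on the unit ball of $L_2$ is at least a constant multiple of $1/\ln n$.

In particular, let $V_n$ be spanned by the first $n$ Dirichlet eigenfunctions of the Laplacian. Then $\|v\|_{C^{1,1}}\le C\|v\|_{W_2^4}\le Cn\|v\|_X$ on $V_n$. For smooth $u\in X$, the function $\Delta u$ lies in the domain of $(-\Delta)^{1/5}$, so $\operatorname{dist}_X(u,V_n)=O(n^{-1/5})$. Theorem 4 therefore applies. For all $f\in L_2$ outside a set of the first category, the least-squares error in $W_2^1$ exceeds $(\ln n)^{-2}$ for infinitely many $n$. By (4.4), the Galerkin error for the same $f$ and the same coordinate functions is $O(n^{-1/2})$.
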